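# The Exact Price of a Sparse Learning Graph in Multi-Agent LQR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed zeroth-order learning of a multi-agent linear quadratic regulator (LQR) scales well when its learning graph splits into few clusters. However, a strongly connected sensing graph forces one cluster per agent. We ask how much control performance must be given up to keep the number of clusters small. For identical agents with uncorrelated initial states and finite local memory, we determine the worst-case ratio to the centralized optimum over bounded-degree cost graphs. With $N$ agents and about $\delta N$ clusters, the ratio is $\delta+2\sqrt{1-\delta}$ for single integrators and $\delta+4(1-\delta)^{1/4}$ for double integrators. For general agents it is determined by a single-agent Riccati equation. A number of clusters independent of $N$ comes arbitrarily close to the value at $\delta=0$, and no sublinear number does better. The main step shows that every leader–follower ordering is within this same sharp factor of the centralized optimum, whatever the cost graph.

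## I. Introduction

Zeroth-order policy search tunes a feedback gain from observed costs, which makes it a natural tool for LQR with unknown dynamics. In a multi-agent system, the agents can estimate the global cost by consensus [2], but the variance of the resulting gradient estimate grows with the network.

Jing et al. [1] replace the global cost by local ones. The local cost of an agent involves its descendants in the *sensing graph* and their neighbors in the *cost graph*, and it has the same partial gradient as the global cost. These dependencies form the *learning graph*. Agents that are not adjacent in it can be updated together as a *cluster*, and the convergence guarantee of [1] weakens as the number of clusters grows. It is also observed in [1] that a strongly connected sensing graph makes the learning graph complete.

The sensing graph thus plays two opposed roles. The descendants of an agent are those that can help it reject a disturbance, and they are also those it must monitor while learning. In [1] the sensing graph is given. Here we treat it as a design variable and ask what a budget on the number of clusters costs in performance. We obtain two results.

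(i). Number the agents arbitrarily and let each sense only itself and its predecessors. The best cost is then within a factor $\Pi_0$ of the centralized optimum, where $\Pi_0$ depends only on the single-agent data (Theorem 1). It equals $2$ for single integrators and $4$ for double integrators.

(ii). We determine the whole worst-case trade-off $\Pi(\delta)$ between clusters and cost (Theorem 2). A randomized design that uses only the cost graph attains it up to any prescribed error. Cost matrices built from expanders show that no sensing graph does better.

These results relate to earlier work as follows.

(i). Optimal controllers for a *given* acyclic information structure are computed in [3], [4], [5]. Lemma 2 is essentially the decomposition in [3, Theorem 2], combined with the usual diagonalization for identical agents (cf. [6]). We know of no earlier size-independent bound on the ratio of that cost to the centralized one for arbitrary cost graphs. The competitive ratios in [7] concern limited model information rather than limited sensing.

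(ii). Under regularity and graph growth assumptions, controllers with a bounded sensing range are nearly optimal [8], [9]. Their sensing graphs are symmetric and connected, so they need $N$ clusters. Action-dependent policies [10] reduce the optimality gap by enlarging the set of effective gains, without a budget on the learning graph.

(iii). Inequality (11) below is of the elliptical potential type used in online learning [11], [12]. The integral in Theorem 1 is modeled on the relation between causal and noncausal estimation errors in [13], with the agents playing the role of time. Lemma 3 uses the polynomial approximation idea of [14].

Section II states the problem. Section III treats leader–follower sensing, and Section IV gives the trade-off. Section V evaluates it for integrators, and Section VI concludes. Proofs are in the Appendix.

**Notations.** Let $\mathcal V=\{1,\dots,N\}$. For a symmetric matrix $X$, $X[S]$ is the principal submatrix indexed by $S$, and $f(X)$ is defined by the spectral theorem. Trace, Frobenius norm and spectral radius are written $\operatorname{tr}$, $\|\cdot\|_F$ and $\rho(\cdot)$.

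## II. Multi-Agent LQR with a Cluster Budget

### A. Multi-Agent LQR

The agents obey $x_i(t+1)=Ax_i(t)+Bu_i(t)$ with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. They share the cost

$$\mathbb E\sum_{t\ge0}\Big[x^\top(t)(G\otimes\tilde Q)x(t)+u^\top(t)(I_N\otimes R)u(t)\Big],\tag{1}$$

where $G\succeq0$ is a nonzero $N\times N$ matrix. As in [1], a discount factor $\gamma$ can be absorbed by scaling $(A,B)$ by $\sqrt\gamma$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\rho(A)\le1$, $0\ne\tilde Q\succeq0$ and $R\succ0$. Moreover, $\mathbb E[x_i(0)x_j^\top(0)]$ equals $\Sigma\succ0$ if $i=j$, and is zero otherwise.

**Remark 1.** Agents with $\rho(A)>1$ reduce to this case. Let $P_0$ be the limit of the stabilizing Riccati solutions for the weights $(\epsilon I,R)$ as $\epsilon\downarrow0$, and let $F_0$ be the limiting gain. Completing the square writes (1) as $N\operatorname{tr}(P_0\Sigma)$ plus a cost of the same form, with inputs $u_i+F_0x_i$ and input weight $R+B^\top P_0B$. Since $\rho(A-BF_0)\le1$, our results apply to the cost in excess of $N\operatorname{tr}(P_0\Sigma)$.

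### B. Cost, Sensing and Learning Graphs

We use the three graphs of [1]. The cost graph $\mathcal G_C$ joins $i\ne j$ when $G_{ij}\neq0$. Let $\mathcal B_\kappa(i)$ be the set of agents within distance $\kappa$ of $i$ in $\mathcal G_C$.

The sensing graph $\mathcal G_S$ is directed and has all self-loops. An edge $(i,j)$ means that $j$ senses $i$. Let $O_i$ be the set of out-neighbors of $i$, and $D_i$ the set of agents reachable from $i$. Both contain $i$.

**Definition 1 (Learning Graph [1]).** The graph $\mathcal G_L$ has an edge $(l,i)$ whenever $l\in\bigcup_{j\in D_i}\mathcal B_1(j)$. A cluster is a set of agents with no edge of $\mathcal G_L$ between distinct members. We write $s(\mathcal G_S)$ for the least number of clusters that partition $\mathcal V$.

Each agent may keep a buffer of some length $H\ge0$:

$$\xi_i(t)=\big(x_i(t),\dots,x_i(t-H),\,u_i(t-1),\dots,u_i(t-H)\big),$$

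with zero entries at negative times. Policies have the form

$$u_j(t)=-\sum_{i:\,j\in O_i}K_{ji}\,\xi_i(t).\tag{2}$$

The buffered agents still have decoupled linear dynamics, and (2) is a structured static gain for them. A buffer requires no model and leaves $\mathcal G_L$ unchanged.

Let $J(\mathcal G_S)$ be the infimum of (1) over all $H$ and all stabilizing policies (2). Let $J^*=J^*(G)$ be the centralized infimum.

**Problem 1.** Determine how large $J_s/J^*$ can be, where $J_s=\inf\{J(\mathcal G_S):s(\mathcal G_S)\le s\}$.

Since $\mathcal G_L$ contains $\mathcal G_C$, a complete cost graph always needs $N$ clusters. We therefore study Problem 1 on cost graphs of bounded degree.

## III. The Cost of Leader–Follower Sensing

### A. A Single-Agent Price Function

For $\lambda\ge0$, let $\varphi(\lambda)$ be the infimum, over stabilizing gains, of the LQR cost of one agent with weights $(\lambda\tilde Q,R)$ and initial second moment $\Sigma$. For $\delta\in[0,1]$ define

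$$\Phi(\lambda)=\int_0^\lambda\frac{\varphi(x)}x\,dx,\qquad \pi(\delta,\lambda)=\delta+\frac{\Phi((1-\delta)\lambda)}{\varphi(\lambda)},\qquad \Pi(\delta)=\sup_{\lambda>0}\pi(\delta,\lambda),$$

and put $\Pi_0=\Pi(0)$.

**Lemma 1.** The functions $\varphi\le\Phi$ are finite, continuous, concave and nondecreasing, and they vanish exactly at $0$. The constant $\Pi_0$ is finite, and

$$\Phi(\eta\lambda)\le\Pi_0\,\eta^{1/\Pi_0}\varphi(\lambda)\qquad(0\le\eta\le1).\tag{3}$$

Both $\pi(\cdot,\lambda)$ and $\Pi$ are continuous and nonincreasing.

### B. The Cost of a Sensing Graph

For $i\in S\subseteq\mathcal V$, put $c_i(S)=\varphi(G[S])_{ii}$. This is the least cost of rejecting the initial state of agent $i$ when only the agents in $S$ may respond.

**Lemma 2.** The number $c_i(S)$ is nonincreasing in $S$ and nondecreasing in $G$ in the semidefinite order. We have $J^*=\operatorname{tr}\varphi(G)$, and every sensing graph satisfies

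$$\sum_i c_i(D_i)\le J(\mathcal G_S)\le\sum_i c_i(O_i).\tag{4}$$

### C. Performance Guarantee

Let $\mathcal G_\le$ be the sensing graph with edges $(i,j)$ for all $i\le j$.

**Theorem 1.** Under Assumption 1, the following hold for every $N$ and every $G$.

(i). For every numbering of the agents,

$$J(\mathcal G_\le)\le\operatorname{tr}\Phi(G)=\int_0^1\frac{J^*(pG)}p\,dp\le\Pi_0J^*.$$

(ii). The bound $J(\mathcal G_\le)\le\Pi_0J^*$ remains true if agent $i$ has initial second moment $\sigma_i\Sigma$, provided that $\sigma_1\ge\dots\ge\sigma_N>0$.

(iii). For a uniformly random numbering, $\mathbb E\,J(\mathcal G_\le)\le(1+\ln\chi)J^*$, where $\chi$ is the chromatic number of $\mathcal G_C$.

**Heterogeneous Agents.** Part (ii) covers input matrices $b_iB$ and input weights $r_iR$ with $b_i,r_i>0$. Multiplying $u_i$ by $\sqrt{r_i}$ and $x_i$ by $\sqrt{r_i}/b_i$ gives identical agents, a rescaled $G$, and $\sigma_i=r_i/b_i^2$. The agents that are most expensive to move should therefore lead.

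## IV. The Trade-off Between Clusters and Cost

### A. Sensing Graph Design

The graph $\mathcal G_\le$ still needs $N$ clusters. To reduce this number we limit both the range and the depth of sensing. Let $G_d$ be the diagonal part of $G$.

**Lemma 3.** Suppose that $\mathcal G_C$ has maximum degree at most $\Delta$. For $\eta\in(0,1]$, define $c_i'$ as $c_i$ with $G'=G+\eta G_d$ in place of $G$. Then, for $i\in S$ and every integer $\kappa\ge1$,

$$c_i(S\cap\mathcal B_\kappa(i))\le c_i'(S)+2e^{-2\kappa\eta/(\Delta+2)}\varphi(G_{ii}).$$

> **Algorithm 1: Sensing Graph Design with a Cluster Budget**
>
> **Input:** $\mathcal G_C$, fraction $\delta$, number of levels $k$, range $\kappa$. **Output:** $\mathcal G_S$.
>
> 1. Draw a uniformly random set $L$ of $\lceil\delta N\rceil$ leaders, and put $T=\mathcal V\setminus L$.
> 2. Each $i\in T$ independently draws a uniform level $\ell_i\in\{0,\dots,k-1\}$.
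> 3. For $i\in L$, set $O_i=\mathcal V$.
> 4. For $i\in T$, set $O_i=\{i\}\cup\{j\in T\cap\mathcal B_\kappa(i):\ell_j<\ell_i\}$.

Given $\epsilon\in(0,1)$, we put $\epsilon_1=\epsilon/(3\Delta+3)$ and use

$$\eta=\Big(\frac{\epsilon_1}{\Pi_0}\Big)^{\Pi_0},\quad k=\Big\lceil\frac2{\epsilon_1}\Big\rceil,\quad\kappa=\Big\lceil\frac{\Delta+2}{2\eta}\ln\frac2{\epsilon_1}\Big\rceil,\quad s_0=(\Delta+1)^{k\kappa}.\tag{5}$$

### B. Hard Cost Graphs

For vectors $v_1,\dots,v_N$, write $W_S=\sum_{i\in S}v_iv_i^\top$. The lower bound needs a sparse cost in which the usefulness of a set of agents depends essentially only on its size.

**Lemma 4.** For every $\theta>0$ there is a $\Delta$ with the following property. For infinitely many $N$, there exist $M$ and $v_1,\dots,v_N\in\mathbb R^M$ such that:

(i). $W_{\mathcal V}=I$, $\|v_i\|^2=M/N$, and each $v_i$ is orthogonal to all but at most $\Delta$ of the others.

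(ii). $\|W_S-\frac{|S|}NI\|_F\le\theta\sqrt M$ for every $S\subseteq\mathcal V$.

(iii). If $v_i\perp v_j$ for all $i\in S$ and $j\in S'$, then $|S||S'|\le\theta^2N^2$.

### C. Main Result

**Theorem 2.** Under Assumption 1, let $\delta\in[0,1]$ and $\epsilon\in(0,1)$.

(i). If $\mathcal G_C$ has maximum degree at most $\Delta$, then Algorithm 1 with the parameters (5) always gives $s(\mathcal G_S)\le\lceil\delta N\rceil+s_0$, and

$$\mathbb E\,J(\mathcal G_S)\le(\Pi(\delta)+\epsilon)J^*.$$

For $\delta=0$, the learning graph also has maximum degree less than $s_0$.

(ii). There exist $\Delta$ and $\zeta>0$ such that, for infinitely many $N$, some $G$ whose cost graph has maximum degree at most $\Delta$ satisfies

$$J(\mathcal G_S)\ge(\Pi(\delta)-\epsilon)J^*\quad\text{whenever}\quad s(\mathcal G_S)\le(\delta+\zeta)N.$$

For $\delta=0$, the same bound holds whenever every strongly connected component of $\mathcal G_S$ has fewer than $\zeta N$ agents.

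**Exact Price.** Take any budgets $s_N\to\infty$ with $s_N/N\to\delta$. Since $\Pi$ is continuous, Theorem 2 answers Problem 1:

$$\lim_{\Delta\to\infty}\ \limsup_{N\to\infty}\ \sup_{G:\ \deg\mathcal G_C\le\Delta}\ \frac{J_{s_N}}{J^*}=\Pi(\delta).$$

The last sentence of (ii) shows that $\Pi_0$ in Theorem 1 is sharp, even if the best ordering is chosen. It also shows that the lower bound at $\delta=0$ holds for any clustering rule that separates mutually reachable agents.

**Source of the Loss.** A limited sensing range is not responsible for the price. With $\kappa$ as in (5), the symmetric choice $O_i=\mathcal B_\kappa(i)$ has cost at most $(1+\epsilon)J^*$ on every cost graph of degree at most $\Delta$. The loss comes from giving up *mutual* sensing.

**Memory.** Part (ii) holds for every $H$, including memoryless gains, whereas part (i) uses buffers. Suppose that $\delta=0$ and that all $G_{ii}$ lie in a fixed interval $[g_-,g_+]\subset(0,\infty)$. Then $H$ can be chosen independently of $N$ at an extra cost of $\epsilon J^*$. This claim and the preceding one are proved after Theorem 2(i).

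**Scope.** The theorem concerns the best gain that an architecture admits. It does not assert that policy search finds this gain. The number $s_0$ is independent of $N$ but very large, and the degree in part (ii) grows as $\epsilon\downarrow0$. Schemes that accept truncation bias [15] or use the model [9] need not respect Definition 1.

## V. Integrator Examples

**Proposition 1.** The following hold.

(i). For single integrators, that is, $A=I$ with $B$ invertible, $\Pi(\delta)=\delta+2\sqrt{1-\delta}$ for all admissible $\tilde Q$, $R$ and $\Sigma$.

(ii). For double integrators, that is, $A=\left(\begin{smallmatrix}I&I\\0&I\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}0\\I\end{smallmatrix}\right)$ with $\tilde Q$, $R$ and $\Sigma$ positive multiples of the identity, $\Pi(\delta)=\delta+4(1-\delta)^{1/4}$.

**Table I.** Worst-case ratio to the centralized cost.

| Clusters per agent, $\delta$ | 0 | 0.5 | 0.9 | 0.99 | 1 |
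|---|---|---|---|---|---|
| Single integrators | 2 | 1.91 | 1.53 | 1.19 | 1 |
| Double integrators | 4 | 3.86 | 3.15 | 2.25 | 1 |

Three consequences stand out.

- Most of the price is paid early. For double integrators, saving one percent of the clusters can more than double the cost.
- Going from $N/2$ clusters to a bounded number raises the worst-case cost by less than five percent in both models.
- The robots in [1, Section V] are double integrators with unequal input gains. By Theorem 1(ii), ordering them from the weakest actuator to the strongest loses at most a factor $4$ in the undiscounted problem, for any number of robots and any $G$.

## VI. Conclusion

We have found the worst-case performance loss caused by a budget on the number of clusters in the learning graph. A bounded number of clusters costs only a constant factor, and the same constant is the sharp price of leader–follower sensing. We have not determined the price for memoryless gains, where only the lower bound is proved. The best dependence of $s_0$ on $\Delta$ and $\epsilon$ also remains open.

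## VII. Appendix

We use three standard facts (see [16]). Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, and let $X,Y\succeq0$.

- **(F1)** The map $X\mapsto\operatorname{tr}f(X)$ is concave.
- **(F2)** $\sum_{i\in S}f(X)_{ii}\le\operatorname{tr}f(X[S])\le\operatorname{tr}f(X)$. The first inequality is Jensen's, applied to each eigenvector of $X[S]$. The second follows from interlacing.
- **(F3)** $\operatorname{tr}f(X+Y)\le\operatorname{tr}f(X)+\operatorname{tr}f(Y)$ (Rotfel'd's inequality).

### A. Analysis of Leader–Follower Sensing

For $a\in\mathbb R$, let $\mathcal T_a$ be the set of square-summable matrix sequences $z=(X,U)$ with $X(t+1)=AX(t)+BU(t)$ and $X(0)=aI_n$. Their union $\mathcal T$ is a vector space. It carries the positive semidefinite forms

$$q(z,z')=\sum_t\operatorname{tr}\big(X^\top(t)\tilde QX'(t)\Sigma\big),\qquad r(z,z')=\sum_t\operatorname{tr}\big(U^\top(t)RU'(t)\Sigma\big).$$

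For a matrix $Y\succeq0$ indexed by $S$ and for $\mathbf z\in\mathcal T^S$, put

$$\mathcal E_Y(\mathbf z)=\sum_{j,l\in S}Y_{jl}\,q(z_j,z_l)+\sum_{j\in S}r(z_j,z_j).$$

This is nondecreasing in $Y$, because $[q(z_j,z_l)]\succeq0$.

With a positive definite state weight, LQR theory shows that the infimum over stabilizing static gains equals the infimum over square-summable trajectories. Adding $\epsilon I$ to the weight and taking the infimum over $\epsilon>0$ extends this to semidefinite weights. In particular,

$$\varphi(\lambda)=\inf_{z\in\mathcal T_1}\big[\lambda q(z,z)+r(z,z)\big].\tag{6}$$

*Proof of Lemma 1:* By (6), $\varphi$ is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Also $\varphi(\lambda)\ge\lambda\operatorname{tr}(\tilde Q\Sigma)$, which is positive for $\lambda>0$. For stabilizable $(A,B)$ with $\rho(A)\le1$, the stabilizing Riccati solution for the weights $(\epsilon I,I)$ tends to zero with $\epsilon$ [17]. Hence $\varphi(0)=0$.

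The cost of a stabilizing gain is rational in the gain and in $\lambda$, and the stabilizing gains form a semialgebraic set. By the Tarski–Seidenberg theorem, $\varphi$ is semialgebraic. Thus $\varphi(\lambda)\sim c\lambda^\alpha$ as $\lambda\downarrow0$ for some $c,\alpha>0$. It follows that $\Phi$ is finite and that $\Phi/\varphi\to1/\alpha$ at $0$. At infinity, $\varphi(\lambda)/\lambda$ decreases to a positive limit, so $\Phi/\varphi\to1$. Therefore $\Pi_0<\infty$.

Since $\Phi'(\lambda)=\varphi(\lambda)/\lambda$ is nonincreasing, $\Phi$ is concave and $\Phi\ge\varphi$. Integrating $\lambda\Phi'(\lambda)\ge\Phi(\lambda)/\Pi_0$ gives $\Phi(\eta\lambda)\le\eta^{1/\Pi_0}\Phi(\lambda)$, and (3) follows.

For $\delta<1$, concavity of $\varphi$ gives

$$\partial_\delta\pi=1-\frac{\varphi((1-\delta)\lambda)}{(1-\delta)\varphi(\lambda)}\le0.$$

For $\delta'<\delta$, subadditivity of $\Phi$ and (3) give $\pi(\delta',\lambda)-\pi(\delta,\lambda)\le\Pi_0(\delta-\delta')^{1/\Pi_0}$, uniformly in $\lambda$. This proves the last statement. ∎

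*Proof of Lemma 2:* We first show that

$$c_i(S)=\inf\big\{\mathcal E_{G[S]}(\mathbf z):z_i\in\mathcal T_1,\ z_j\in\mathcal T_0\text{ for }j\in S\setminus\{i\}\big\}.\tag{7}$$

Write $G[S]=\Omega\operatorname{diag}(\lambda_l)\Omega^\top$ with $\Omega$ orthogonal, and put $\mathbf z'=\Omega^\top\mathbf z$. The constraints become $z_l'\in\mathcal T_{\Omega_{il}}$, and the objective separates. By (6), the infimum is $\sum_l\Omega_{il}^2\varphi(\lambda_l)=c_i(S)$. Both monotonicity statements follow from (7).

Under a stabilizing policy (2), let $z_j^i=(X_j^i,U_j^i)$ be the response of agent $j$ to $x_i(0)$. It is zero unless $j\in D_i$. Since the initial states are uncorrelated, the cost is

$$\sum_i\mathcal E_G(\mathbf z^i).\tag{8}$$

This gives the lower bound in (4). Minimizing (8) over unrestricted responses gives $J^*=\sum_ic_i(\mathcal V)=\operatorname{tr}\varphi(G)$.

For the upper bound, take any $\mathbf z^i$ feasible in (7) with $S=O_i$. Fix $F$ with $\rho(A-BF)<1$, and put $V_j^i=U_j^i+FX_j^i$. Define $w_i(t)=x_i(t)-Ax_i(t-1)-Bu_i(t-1)$, and apply

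$$u_j(t)=-Fx_j(t)+\sum_{i:\,j\in O_i}\ \sum_{\tau=0}^{H-1}V_j^i(\tau)\,w_i(t-\tau).\tag{9}$$

This policy has the form (2). Whatever the initial buffers, $w_i(t)=0$ for $t\ge1$. Hence $u_j=-Fx_j$ from time $H$ on, and (9) is stabilizing.

With zero initial buffers, $w_i(0)=x_i(0)$ and $w_i(t)=0$ for $t\ne0$. The response to $x_i(0)$ is then obtained by truncating each $V_j^i$ at time $H$. Since $A-BF$ is stable, it converges to $\mathbf z^i$ in $\ell^2$ as $H\to\infty$. Now use (8). ∎

Applying (F2) to each color class of $\mathcal G_C$, on which $G$ is diagonal, gives

$$\sum_i\varphi(G_{ii})\le\chi J^*\le(\Delta+1)J^*.\tag{10}$$

*Proof of Theorem 1:* Write $G_{ij}=v_i^\top v_j$. The matrices $G[S]$ and $W_S$ have the same nonzero eigenvalues. A singular value decomposition of $[v_j]_{j\in S}$ gives

$$c_i(S)=v_i^\top\Phi'(W_S)\,v_i,$$

where $\Phi'$ is applied on the range of $W_S$.

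On that range, consider $g(t)=\operatorname{tr}\Phi(W_S-tv_iv_i^\top)$ for $t\in[0,1]$. It is concave by (F1). Since $\Phi$ is $C^1$ on $(0,\infty)$, we have $g'(0)=-c_i(S)$. The inequality $g(1)\le g(0)+g'(0)$ reads

$$c_i(S)\le\operatorname{tr}\Phi(G[S])-\operatorname{tr}\Phi(G[S\setminus\{i\}]).\tag{11}$$

In $\mathcal G_\le$ we have $O_i=D_i=\{i,\dots,N\}$. Put $D_{N+1}=\varnothing$. Summing (11) and using (F2) gives, for every $l$,

$$\sum_{i\le l}c_i(D_i)\le\operatorname{tr}\Phi(G)-\operatorname{tr}\Phi(G[D_{l+1}])\le\sum_{i\le l}\Phi(G)_{ii}.\tag{12}$$

(i). Take $l=N$. Then use (4), the identity $\Phi(\lambda)=\int_0^1\varphi(p\lambda)\,dp/p$, and $\Phi\le\Pi_0\varphi$.

(ii). The $i$-th term of (8) now has weight $\sigma_i$. Thus $J(\mathcal G_\le)=\sum_i\sigma_ic_i(D_i)$ and $J^*=\sum_i\sigma_i\varphi(G)_{ii}$. Multiply (12) by $\sigma_l-\sigma_{l+1}\ge0$, with $\sigma_{N+1}=0$, and sum over $l$. The claim follows from $\Phi(G)\preceq\Pi_0\varphi(G)$.

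(iii). Let $S_p$ contain each agent independently with probability $p$. Put $h_i(p)=\mathbb E\,c_i(S_p\cup\{i\})$, which is nonincreasing in $p$. Ordering the agents by independent uniform labels in $[0,1]$ shows that

$$\sum_i\int_0^1h_i(p)\,dp=\mathbb E\,J(\mathcal G_\le)\le\operatorname{tr}\Phi(G).\tag{13}$$

By (F2), $p\sum_ih_i(p)=\mathbb E\operatorname{tr}\varphi(G[S_p])\le J^*$. By (10), $\sum_ih_i(p)\le\chi J^*$. Finally, $\int_0^1\min\{\chi,1/p\}\,dp=1+\ln\chi$. ∎

### B. Analysis of Algorithm 1

*Proof of Lemma 3:* From $|G_{jl}|\le\sqrt{G_{jj}G_{ll}}$ we get $G\preceq(\Delta+1)G_d$. Hence

$$\eta\,\mathcal E_{G_d[S]}\le\mathcal E_{G'[S]}\le(\Delta+2)\,\mathcal E_{G_d[S]}.$$

The form $\mathcal E_{G_d[S]}$ is positive definite on $\mathcal T_0^S$. The completion under this form is an orthogonal sum $\bigoplus_{j\in S}\mathcal H_j$ of Hilbert spaces.

Let $\mathbf z^0$ have an element of $\mathcal T_1$ in position $i$ and zeros elsewhere. The function $f(\mathbf y)=\mathcal E_{G'[S]}(\mathbf z^0+\mathbf y)$ extends continuously to the completion as

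$$f(\mathbf y)=f(0)+2\langle\mathbf b,\mathbf y\rangle+\langle\mathbf y,\Lambda\mathbf y\rangle,\qquad\eta I\preceq\Lambda\preceq(\Delta+2)I.$$

By (7), $\min f=c_i'(S)\ge0$. The vector $\mathbf b$ is supported in $\mathcal B_1(i)$, and $\Lambda$ couples only cost neighbors. The gradient iterates

$$\mathbf y^0=0,\qquad\mathbf y^{t+1}=\mathbf y^t-\frac{\Lambda\mathbf y^t+\mathbf b}{\Delta+2}$$

are therefore supported in $\mathcal B_t(i)$. The spectral bounds on $\Lambda$ give

$$f(\mathbf y^\kappa)-\min f\le\Big(1-\frac\eta{\Delta+2}\Big)^{2\kappa}f(0).$$

Since $\mathcal T_0$ is dense in each $\mathcal H_j$ and $G\preceq G'$, (7) gives $c_i(S\cap\mathcal B_\kappa(i))\le f(\mathbf y^\kappa)$. Finally, choose $\mathbf z^0$ so that $f(0)$ approaches $\varphi((1+\eta)G_{ii})\le2\varphi(G_{ii})$. ∎

*Proof of Theorem 2(i):* No sensing edge leaves $T$, and levels strictly decrease along non-loop edges inside $T$. Thus $D_i\subseteq\mathcal B_{(k-1)\kappa}(i)$ for $i\in T$. Two agents of $T$ that are adjacent in $\mathcal G_L$ are then within distance $k\kappa$ in $\mathcal G_C$. Ignoring directions, the subgraph of $\mathcal G_L$ on $T$ has maximum degree less than $s_0$, so greedy coloring splits $T$ into at most $s_0$ clusters. Each leader forms its own cluster.

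To bound the cost, condition on $L$. Define $h_i$ as in (13), but for the matrix $G'[T]$. For $i\in T$, put $S^i=\{i\}\cup\{j\in T:\ell_j<\ell_i\}$. Monotonicity of $h_i$ gives

$$\mathbb E\,c_i'(S^i)=\frac1k\sum_{l=0}^{k-1}h_i(l/k)\le\frac{2\varphi(G_{ii})}k+\int_0^1h_i(p)\,dp.$$

By (13), (F3) and (3),

$$\sum_{i\in T}\int_0^1h_i(p)\,dp\le\operatorname{tr}\Phi(G'[T])\le\operatorname{tr}\Phi(G[T])+\Pi_0\eta^{1/\Pi_0}\sum_i\varphi(G_{ii}).$$

By (5), each of $2/k$, $\Pi_0\eta^{1/\Pi_0}$ and $2e^{-2\kappa\eta/(\Delta+2)}$ is at most $\epsilon_1$. Since $O_i=S^i\cap\mathcal B_\kappa(i)$ for $i\in T$, Lemma 3, (4) and (10) yield

$$\mathbb E[J(\mathcal G_S)\mid L]\le\sum_{i\in L}\varphi(G)_{ii}+\operatorname{tr}\Phi(G[T])+\epsilon J^*.$$

Put $\beta=\lceil\delta N\rceil/N\ge\delta$, and write $G_{ij}=v_i^\top v_j$. Then $\mathbb E\,W_T=(1-\beta)W_{\mathcal V}$. By (F1), the first two terms on the right have expectation at most

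$$\operatorname{tr}\big[\beta\varphi(G)+\Phi((1-\beta)G)\big]\le\Pi(\beta)J^*\le\Pi(\delta)J^*.$$

∎

*Proof of the claims after Theorem 2:* If $O_i=\mathcal B_\kappa(i)$, then Lemma 3 with $S=\mathcal V$, (F3), (3) and (10) give

$$J(\mathcal G_S)\le\operatorname{tr}\varphi(G')+\epsilon_1\sum_i\varphi(G_{ii})\le J^*+2\epsilon_1\sum_i\varphi(G_{ii})\le(1+\epsilon)J^*.$$

For the claim on memory, the matrices $G[O_i]$ have size at most $s_0$ and lie in a fixed compact set. Restrict (7) to responses realized by (9) with a given $H$. The restricted infimum is upper semicontinuous in $G[O_i]$, and it decreases to the continuous function $c_i(O_i)$ as $H\to\infty$. By Dini's theorem the convergence is uniform. This suffices, since (10) gives $J^*\ge N\varphi(g_-)/(\Delta+1)$. ∎

### C. Analysis of the Lower Bound

*Proof of Lemma 4:* Fix an even $d\ge\max\{4,2/\theta^2\}$. By [18], there are simple $d$-regular graphs on arbitrarily large numbers $M$ of vertices in which every adjacency eigenvalue but one has absolute value at most $2\sqrt d$. Let $\Gamma(a)$ be the neighborhood of vertex $a$.

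Create one agent for each pair $(a,\omega)$ with $\omega\in\{\pm1\}^{\Gamma(a)}$, so that $N=2^dM$. Extend $\omega$ by zeros to $\mathbb R^M$, and put $v_{(a,\omega)}=\omega/\sqrt{d2^d}$. Averaging over signs gives $W_{\mathcal V}=I$, and $\|v_{(a,\omega)}\|^2=2^{-d}$. At most $d^2$ neighborhoods meet $\Gamma(a)$, so (i) holds with $\Delta=d^22^d$.

For (ii), let $f_a(\omega)$ be the indicator of $(a,\omega)\in S$. Put $p_a=\mathbb E_\omega f_a$ and $p=|S|/N$, which is the mean of the $p_a$. The diagonal entries of $W_S$ are $(W_S)_{xx}=\frac1d\sum_{a\in\Gamma(x)}p_a$. The eigenvalue bound gives

$$\sum_x\big((W_S)_{xx}-p\big)^2\le\frac4d\sum_a(p_a-p)^2\le\frac Md.$$

For $x\ne y$,

$$(W_S)_{xy}=\frac1d\sum_{a\in\Gamma(x)\cap\Gamma(y)}\mathbb E_\omega[f_a\omega_x\omega_y].$$

This sum has at most $d$ terms. For each $a$, the functions $\omega_x\omega_y$, indexed by unordered pairs in $\Gamma(a)$, are orthonormal and have mean zero. The Cauchy–Schwarz and Bessel inequalities give

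$$\sum_{x\ne y}(W_S)_{xy}^2\le\frac2d\sum_a\operatorname{Var}f_a\le\frac M{2d}.$$

Adding the two bounds proves (ii).

For (iii), write $W_S=pI+E$ and $W_{S'}=p'I+E'$ with $p'=|S'|/N$. By (i), $E$ and $E'$ are traceless. Thus

$$0=\operatorname{tr}(W_SW_{S'})=Mpp'+\operatorname{tr}(EE')\ge M(pp'-\theta^2).$$

∎

*Proof of Theorem 2(ii):* Choose $\lambda>0$, and then $\zeta\in(0,1)$, such that

$$\pi(\min\{1,\delta+2\zeta\},\lambda)-\frac{\Phi(3\zeta\lambda)}{\varphi(\lambda)}-4\zeta\ge\Pi(\delta)-\epsilon.\tag{14}$$

Apply Lemma 4 with $\theta=\zeta^3$, and put $G_{ij}=\lambda v_i^\top v_j$. Then $J^*=M\varphi(\lambda)$. As in the proof of Theorem 1,

$$c_i(S)=v_i^\top\psi(W_S)v_i,\qquad\psi(x)=\varphi(\lambda x)/x,$$

with $\psi$ applied on the range of $W_S$. The function $\psi$ is nonincreasing.

*Step 1: Few agents reach a large component.* Call a strongly connected component of $\mathcal G_S$ large if it has at least $\zeta N$ agents. Let $L$ be the set of agents from which a large component is reachable, and put $\beta=|L|/N$.

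By Lemma 4(iii), at most $\zeta^5N$ agents lie outside $\bigcup_{j\in Z}\mathcal B_1(j)$ for a given large component $Z$. There are at most $1/\zeta$ large components. Hence all but $\zeta^4N$ agents lie in this set for every large $Z$. By Definition 1, each such agent has a learning edge to every agent of $L$.

Those of them that belong to $L$ must therefore lie in distinct clusters. It follows that $|L|\le s(\mathcal G_S)+\zeta^4N$, so $\beta\le\delta+2\zeta$. If there is no large component, then $\beta=0$ regardless of $s(\mathcal G_S)$. In both cases,

$$\sum_{i\in L}c_i(D_i)\ge\sum_{i\in L}c_i(\mathcal V)=\beta M\varphi(\lambda).\tag{15}$$

*Step 2: The other agents are almost ordered.* The set $T=\mathcal V\setminus L$ is closed under taking descendants, and its components have fewer than $\zeta N$ agents each. List these components with descendants first, and merge consecutive ones greedily into blocks. Each block has at most $2\zeta N$ agents, and all but the last have at least $\zeta N$.

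This gives sets $\varnothing=T_0\subset\dots\subset T_K=T$ with $K\le2/\zeta$, each closed under taking descendants. Put $p_l=|T_l|/N$ and $b_l=p_l-p_{l-1}\le2\zeta$.

*Step 3: The cost of each block.* Let $P_l$ be the spectral projector of $W_{T_l}$ for the eigenvalues that are at most $p_l+\zeta$. Lemma 4(ii) gives $\operatorname{tr}P_l\ge(1-\zeta^4)M$. For $i\in T_l\setminus T_{l-1}$, we have $D_i\subseteq T_l$, and $v_i$ lies in the range of $W_{T_l}$. Therefore

$$c_i(D_i)\ge c_i(T_l)\ge\psi(p_l+\zeta)\,v_i^\top P_lv_i.$$

By Lemma 4(ii) again,

$$\operatorname{tr}(P_lW_{T_l\setminus T_{l-1}})\ge b_l\operatorname{tr}P_l-\zeta^3M\ge M(b_l-2\zeta^3).$$

Summing over the blocks and using $\psi(p_l+\zeta)\le\varphi(\lambda)/\zeta$ gives

$$\frac1M\sum_{i\in T}c_i(D_i)\ge\sum_{l=1}^Kb_l\,\psi(p_l+\zeta)-4\zeta\varphi(\lambda).$$

For $x\in[p_{l-1},p_l]$ we have $p_l+\zeta\le x+3\zeta$. Hence

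$$\sum_{l=1}^Kb_l\,\psi(p_l+\zeta)\ge\int_0^{1-\beta}\psi(x+3\zeta)\,dx\ge\Phi((1-\beta)\lambda)-\Phi(3\zeta\lambda).$$

Together with (4) and (15), this yields

$$\frac{J(\mathcal G_S)}{J^*}\ge\pi(\beta,\lambda)-\frac{\Phi(3\zeta\lambda)}{\varphi(\lambda)}-4\zeta.$$

Since $\pi(\cdot,\lambda)$ is nonincreasing, the claim follows from (14). ∎

### D. Analysis of the Examples

*Proof of Proposition 1:* Suppose that $\varphi(\lambda)/\lambda^\alpha$ is nondecreasing and has a positive limit at $0$. Then $\varphi(p\lambda)/\varphi(\lambda)\le p^\alpha$ for $p\le1$, with equality in the limit $\lambda\downarrow0$. Dominated convergence gives

$$\Pi(\delta)=\delta+\int_0^{1-\delta}p^{\alpha-1}dp=\delta+\frac{(1-\delta)^\alpha}\alpha.$$

(i). A change of state and input coordinates makes $B=R=I$ and $\tilde Q=\operatorname{diag}(q_l)$. The scalar Riccati equation then gives

$$\varphi(\lambda)=\frac12\sum_l\Sigma_{ll}\Big(\lambda q_l+\sqrt{\lambda^2q_l^2+4\lambda q_l}\Big).$$

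The condition holds with $\alpha=1/2$.

(ii). Rescaling $\lambda$ or $\varphi$ does not change $\Pi$. It therefore suffices to treat one spatial coordinate with $\tilde Q=\Sigma=I$ and $R=1$. For $P=\left(\begin{smallmatrix}a&b\\b&e\end{smallmatrix}\right)$, the Riccati equation reads

$$b^2=\lambda(1+e),\qquad a=\frac{b(b+e)}{1+e},\qquad\frac{(b+e)^2}{1+e}=\lambda+a+2b.$$

Put

$$t=\tfrac12\big(\sqrt\lambda+\sqrt{5\lambda+16}\big),\qquad y=\sqrt{t^2-4},\qquad w=\tfrac12(t+y).$$

Then $y^2=\lambda+\sqrt\lambda\,t$ and $1+wy=w^2$. Substitution shows that $a=\lambda+\sqrt\lambda\,y$, $b=\sqrt\lambda\,w$ and $e=wy$ solve the equation. This solution is positive definite because $w<t$, so it is the stabilizing one. Thus

$$\frac{\varphi(\lambda)}{\lambda^{1/4}}=\lambda^{3/4}+(\sqrt\lambda+w)\sqrt{\sqrt\lambda+t}.$$

The right side is increasing in $\lambda$ and tends to $\sqrt2$ at $0$. The condition holds with $\alpha=1/4$. ∎
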